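# Linear Curvature along the Mirror Path: Penalty-Uniform Regularity for Multi-Arm Optimal Transport Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The mirror relaxation approximates covariate-assisted causal bounds by an optimal transport (OT) problem that penalizes covariate mismatch at level $\eta$. Its statistical guarantees depend on a curvature constant $\lambda(\eta)$ of the transport potentials. Two questions about this constant have been open beyond Gaussian data: (i) whether it grows only linearly in $\eta$; and (ii) whether it is finite at all with more than two arms. We prove a global regularity theorem that is uniform in the penalty, for Hölder densities on smooth uniformly convex supports. After the natural rescaling, the potentials are $C^2$ up to the boundary for all large $\eta$, and their Hessians converge uniformly to those of the conditional problem. This holds for two arms in every dimension, and for any number of arms with scalar outcomes. In general it holds whenever the limiting problem is regular. For two arms it gives $\lambda(\eta)=(1+o(1))\eta$, answering a question of Lin et al. (2025). It also replaces the factor $\lambda(\eta)\eta$ in their finite-sample bound by $\sqrt\eta$.

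## 1 Introduction

An experiment reveals the law of each potential outcome but not their joint law, so many causal quantities can only be bounded. The sharp bounds are OT values (Gao et al., 2024), and with covariates they are conditional OT values (Ji et al., 2023). Exact matching on continuous covariates is impossible in a sample. Lin et al. (2025) therefore give each arm a mirror copy of the covariates and penalize disagreement between the copies. Anonymous (n.d.), called the *source paper* below, extends this relaxation to several arms with arm-specific assignment rules. Both analyses assume two-sided bounds $\lambda^{-1}I\preceq D^2\varphi\preceq\lambda I$ on a transport potential.

The first difficulty is the dependence on the penalty. The relaxed bound becomes sharp only as $\eta\to\infty$, so one needs to know how $\lambda$ grows. For two arms and fixed $\eta$, Caffarelli's theorem gives $\lambda(\eta)<\infty$. Lin et al. (2025, Section 5.2) point out that no general method controls its growth. They propose linear growth and prove it for Gaussian data. The obstacle is geometric: the penalty stretches the supports into long thin bodies with increasingly sharp rims.

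The second difficulty is the number of arms. With three or more arms the potentials solve a system, and the scalar Monge–Ampère theory does not apply. The source paper assumes the Hessian bounds (its Assumption 1) and discusses linear growth only for Gaussian data (its Remark 2).

We treat both difficulties by one argument. Our contributions are: (i) Hessian bounds up to the boundary that are uniform in $\eta$, with the exact limit of the Hessians (Theorem 1). (ii) The linear curvature law with its sharp constant (Corollary 1). (iii) Stability of the value and of the optimal coupling with penalty-free constants, which gives finite-sample bounds explicit in $\eta$ (Corollary 2).

## 2 Preliminaries

The arms are $a\in\mathcal A=\{0,\dots,K\}$ with $K\ge1$. Covariates lie in $\mathbb R^p$, embedded outcomes lie in $\mathbb R^q$, and $n=p+q$. We write $z=(x,y)$, and $\mathbf z=(z_a)_a$ for a tuple.

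### 2.1 Quadratic multi-arm problems

Let $\mu_a$ be probability measures with positive densities on bounded convex open sets $\Omega_a$. Minimize $\int\sum_{a<b}|z_a-z_b|^2d\pi$ over their couplings. There is a unique minimizer $\pi$, and there are convex Lipschitz *potentials* $u_a$ whose *gap*
$$G(\mathbf z)=\sum_a u_a(z_a)-\tfrac12\Big|\sum_a z_a\Big|^2$$
is nonnegative on $\prod_a\overline\Omega_a$ and vanishes on $\operatorname{supp}\pi$ (Gangbo & Święch, 1998). Consequently
$$\nabla u_a(z_a)=\textstyle\sum_b z_b\qquad\pi\text{-a.e.},\tag{1}$$
and the potentials are unique up to constants with sum zero. For two arms, $u_0-\frac12|z|^2$ is the Brenier potential.

**Definition 1.** The problem is *regular* if $u_a\in C^2(\overline\Omega_a)$ for all $a$ and $G\ge c|\nabla G|^2$ for some $c>0$.

We call symmetric positive definite matrices $(A_a)$ *slopes* if $\sum_aA_a^{-1}=I$. Slopes satisfy $A_a\succeq I$.

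In a regular problem, (1) holds at every *contact point*, meaning every zero of $G$. Minimality of $G$ gives $D^2u_a\succeq I$. Hence any one coordinate determines a contact point, the contact set is $\operatorname{supp}\pi$, and the matchings between arms are homeomorphisms. Differentiating $\sum_a(\nabla u_a)^{-1}(s)=s$ shows that the Hessians at a contact point are slopes.

### 2.2 Baseline problems

Let $\mu_a$ be the joint law of the covariates and the outcome in arm $a$. Let $\bar\mu_a$ be its covariate marginal, which lives on the projection $\mathcal X_a$ of $\Omega_a$. Under complete randomization the $\bar\mu_a$ coincide. Normalized assignment kernels, as in the source paper, may make them differ.

**(Baseline 1) Conditional OT.** The *first stage* is the problem with marginals $\bar\mu_a$, and its potentials are $\bar u_a$. At an interior contact point $(x_a)$, the *second stage* is the problem whose marginals are the conditional laws $\mu_a(dy\mid x_a)$. Its potentials are $\psi_a^{x_a}$. When the $\bar\mu_a$ coincide, the average second-stage value is the sharp covariate-assisted lower bound.

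**(Baseline 2) Mirror-relaxed OT.**
$$\Theta(\eta)=\min_\pi\int\sum_{a<b}\big(|y_a-y_b|^2+\eta|x_a-x_b|^2\big)\,d\pi .$$
This is the problem of Section 2.1 for the images of the $\mu_a$ under $D_\eta(x,y)=(\sqrt\eta\,x,y)$. We denote its potentials and gap by $u_a^\eta$ and $G_\eta$.

## 3 Our framework

**Assumption 1 (Data).** For some $\beta\in(0,1)$, each $\mu_a$ has a density $f_a\in C^{\beta}(\overline\Omega_a)$ bounded away from zero, and one of the following holds.

- **(U)** Each $\Omega_a$ is uniformly convex with $C^{2,\beta}$ boundary.
- **(P)** $q=1$ and each $\Omega_a=\mathcal X_a\times I_a$, where $I_a$ is an interval and $\mathcal X_a$ is convex with $C^2$ boundary.

**Assumption 2 (Regular limit).** The first stage is regular, and so is each second stage. No uniformity in $x$ is required.

**Lemma 1.** *Under Assumption 1, the first stage is regular if the $\bar\mu_a$ coincide or $p=1$. The second stages are regular if $K=1$ or $q=1$.*

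Thus Assumption 2 is automatic in a completely randomized experiment with two arms or with scalar outcomes.

**Scope and challenges.** Carlier et al. (2010) proved $L^2$ convergence of weighted-cost Brenier maps to the Knothe map; see also Baptista et al. (2025). The closest regularity result we know is that of Bonnotte (2013), for two smooth densities on the torus, proved by Nash–Moser iteration. Here there are boundaries, the densities need not be differentiable, and there may be many arms. Under (U) the covariate density also vanishes at $\partial\mathcal X_a$.

We pass from large to small scales by the compactness method of Avellaneda & Lin (1987). Linearization of two-marginal OT and its large-scale version are due to Goldman & Otto (2020) and Goldman et al. (2021). Boundary $\varepsilon$-regularity is due to Chen & Figalli (2015) and Miura & Otto (2021). Degenerate weights are studied by Jhaveri & Savin (2022) and Sire et al. (2021). We need two further ingredients: a flatness theorem for many marginals on collapsing convex sets (Proposition 1), and a Liouville theorem on cylinders and paraboloids (Proposition 2).

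## 4 Theoretical result

### 4.1 Regularity uniform in the penalty

**Theorem 1.** *Under Assumptions 1 and 2 there are $\eta_0$ and $C$ such that the following hold for all $\eta\ge\eta_0$. For two arms one can take $\eta_0=1$.*

1. *Each $u_a^\eta$ is $C^2$ on $D_\eta\overline\Omega_a$, and $(1+C^{-1})I\preceq D^2u_a^\eta\preceq CI$.*
2. *As $\eta\to\infty$, uniformly over $(x,y)\in\Omega_a$,*
$$D^2u_a^\eta(\sqrt\eta\,x,y)\longrightarrow\begin{pmatrix}D^2\bar u_a(x)&0\\0&D^2\psi_a^x(y)\end{pmatrix}.$$
3. *In the stretched coordinates, the optimal coupling is given by $C$-Lipschitz maps $z_b=T_b(z_0)$, and*
$$C^{-1}\sum_b|z_b-T_b(z_0)|^2\le G_\eta(\mathbf z)\le C\sum_b|z_b-T_b(z_0)|^2 .$$
*In the original coordinates these maps converge uniformly to the two-stage matching.*

For two arms, Lin et al. (2025) use the Brenier potential $\tilde\varphi$ from the law of $(\eta X,Y(0))$ to that of $(X,Y(1))$. Let $\lambda(\eta)$ be the least $\lambda$ with $\lambda^{-1}I\preceq D^2\tilde\varphi\preceq\lambda I$. Their general quadratic costs reduce to this case by an invertible linear change of $Y(0)$.

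**Corollary 1 (Linear curvature).** *For two arms with a common covariate law, under Assumption 1 and in all dimensions it allows, $\lambda(\eta)\le C\eta$ for all $\eta\ge1$, and $\lambda(\eta)/\eta\to1$.*

Case (U) is the setting of their Lemma 5.1, except that we ask for $C^{2,\beta}$ rather than $C^2$ boundaries.

**Remark 1 (Strict convexity is not enough).** Take the uniform laws on $\Omega_0=\{x^2+y_1^2+y_2^4<1\}$ and $\Omega_1=\{x^2+y_1^4+y_2^2<1\}$. They have the same covariate law. Every second stage and every fixed-$\eta$ problem is regular (Chen et al., 2021). Yet part 1 fails.

Indeed, by uniqueness the matched coordinate $y_1'$ is odd in $y_1$. So part 1 would give $|y_1'|\le C|y_1|\le C(1-x^2)^{1/2}$. Any weak limit of the couplings as $\eta\to\infty$ has $x'=x$. This forces $\Omega_1\subset\{|y_1|\le C(1-x^2)^{1/2}\}$, which is false.

### 4.2 Stability and finite-sample guarantees

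Let $d_\eta$ be the 2-Wasserstein distance for the squared metric $\eta|dx|^2+|dy|^2$. Put $\phi_a(z)=(K+1)|D_\eta z|^2-2u_a^\eta(D_\eta z)$, and let $\pi_\eta$ be the optimal coupling.

**Corollary 2.** *In the setting of Theorem 1, let $\hat\mu_a$ be any laws on $\overline\Omega_a$, with mirror value $\hat\Theta(\eta)$ and an optimal coupling $\hat\pi_\eta$. Put $\Delta^2=\sum_ad_\eta^2(\hat\mu_a,\mu_a)$. Then, with $C$ independent of $\eta\ge\eta_0$,*
$$0\le\hat\Theta(\eta)-\Theta(\eta)-\sum_a\int\phi_a\,d(\hat\mu_a-\mu_a)\le C\Delta^2,\qquad d_\eta(\hat\pi_\eta,\pi_\eta)\le C\Delta .$$
*If each $\hat\mu_a$ is the empirical law of $N\ge2$ i.i.d. draws and $L$ is a 1-Lipschitz function of the outcomes, then*
$$\mathbb E\Big|\int L\,d(\hat\pi_\eta-\pi_\eta)\Big|\le C\sqrt\eta\,\gamma_{N,n},\qquad \gamma_{N,n}=\begin{cases}N^{-1/4},&n\le3,\\N^{-1/4}\sqrt{\log N},&n=4,\\N^{-1/n},&n\ge5.\end{cases}$$

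The first inequality supplies the quadratic remainder bound that the source paper uses in its equation (12). The last compares with the two-arm bound $C\lambda(\eta)\eta\,\gamma_{N,n}$ of Lin et al. (2025, Theorem 5.1). The passage from curvature to stability follows Manole et al. (2024). We make no optimality claim in $N$.

## 5 Conclusion and discussion

At large penalties, the mirror relaxation inherits the regularity of the conditional problem, with the same scaling as in the Gaussian case. The curvature hypothesis can therefore be derived from conditions on the observable laws.

The result has limits. We do not verify Assumption 2 outside the cases of Lemma 1. For three or more arms we say nothing about $\eta<\eta_0$, and our proof does not compute $\eta_0$. Arms whose embedded outcomes have no density are not covered.

## References

- Agueh, M. & Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.
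- Anonymous (n.d.). Partial identification via optimal transport under complex constraints on treatments and potential outcome measures. Manuscript.
- Avellaneda, M. & Lin, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40.
- Baptista, R., Hoffmann, F., Nguyen, M. V. H. & Zhang, B. (2025). Knothe–Rosenblatt maps via soft-constrained optimal transport. arXiv:2511.04579.
- Bebendorf, M. (2003). A note on the Poincaré inequality for convex domains. *Z. Anal. Anwend.* 22.
- Bonnotte, N. (2013). From Knothe's rearrangement to Brenier's optimal transport map. *SIAM J. Math. Anal.* 45.
- Caffarelli, L. (1996). Boundary regularity of maps with convex potentials II. *Ann. of Math.* 144.
- Carlier, G., Galichon, A. & Santambrogio, F. (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.* 41.
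- Chen, S. & Figalli, A. (2015). Boundary ε-regularity in optimal transportation. *Adv. Math.* 273.
- Chen, S., Liu, J. & Wang, X.-J. (2021). Global regularity for the Monge–Ampère equation with natural boundary condition. *Ann. of Math.* 194.
- Fournier, N. & Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- Gangbo, W. & Święch, A. (1998). Optimal maps for the multidimensional Monge–Kantorovich problem. *Comm. Pure Appl. Math.* 51.
- Gao, Z., Ge, S. & Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.
- Goldman, M., Huesmann, M. & Otto, F. (2021). Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.* 74.
- Goldman, M. & Otto, F. (2020). A variational proof of partial regularity for optimal transportation maps. *Ann. Sci. Éc. Norm. Supér.* 53.
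- Jhaveri, Y. & Savin, O. (2022). On the regularity of optimal transports between degenerate densities. *Arch. Ration. Mech. Anal.* 245.
- Ji, W., Lei, L. & Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Lin, S., Gao, Z., Blanchet, J. & Glynn, P. (2025). Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164.
- Manole, T., Balakrishnan, S., Niles-Weed, J. & Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52.
- Miura, T. & Otto, F. (2021). Sharp boundary ε-regularity of optimal transport maps. *Adv. Math.* 381.
- Sire, Y., Terracini, S. & Vita, S. (2021). Liouville type theorems and regularity of solutions to degenerate or singular problems I. *Comm. Partial Differential Equations* 46.

## A Local estimates

### A.1 Systems and references

We work in $\mathbb R^d\times\mathbb R^{d'}$ with points $z=(x,y)$ and $d+d'=n$. We use both $(d,d')=(p,q)$ and $(d,d')=(n,0)$.

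A *system* consists of:

- convex open sets $\Omega_a$, possibly unbounded;
- measures $\mu_a=f_a1_{\Omega_a}dz$ with
$$|\log f_a(z+\tau(z'-z))-\log f_a(z)|\le\Lambda\tau^\beta\qquad(z,z'\in\Omega_a,\ 0\le\tau\le1);\tag{2}$$
- a measure $\pi$ with marginals $\mu_a$, and convex functions $u_a$ with $G\ge0$ everywhere and $G=0$ $\pi$-a.e.

Equation (1) still holds. Systems are preserved by translating the arms separately, by a common dilation, and by multiplying all measures by one constant. Condition (2) is affinely invariant, so Assumption 1 gives it uniformly in $\eta$. Constants below depend on $n,K,\beta$ and $\Lambda$, which also bounds all slopes.

On a bounded convex set $Q\subset\Omega_a$, the measure $\mu_a$ satisfies Poincaré's inequality with constant $C\operatorname{diam}Q$ (Bebendorf, 2003). Also
$$\mu_a(z+\tau(Q-z))\ge c\,\tau^n\mu_a(Q)\qquad(z\in\overline Q,\ 0\le\tau\le1).\tag{3}$$
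Put $W_a(r)=\Omega_a\cap\{|x|<r\}$, $W(r)=\{\mathbf z:\min_a|x_a|<r\}$ and $\rho=1/(4\Lambda)$.

A *reference* is a family
$$U_a(x,y)=\tfrac12(x-b_a)^\top A_a(x-b_a)+\psi_a(y).$$
Here $(A_a)$ are slopes, $\sum_ab_a=0$, and the gap $G_\psi$ of $(\psi_a)$ satisfies $G_\psi\ge c|\nabla G_\psi|^2$ with a fixed $c$. Put
$$M_a=A_a^{-1},\qquad t_a=A_a(x_a-b_a),\qquad s=\textstyle\sum_ax_a,\qquad w_a=u_a-U_a .$$
The gap of $(U_a)$ is $H=\frac12\sum_a(t_a-s)^\top M_a(t_a-s)+G_\psi$. We have $\sum_aw_a\ge-H$ everywhere. By (1), $\pi$-a.e.,
$$\sum_aw_a=-H,\qquad\nabla_xw_a=s-t_a,\qquad|\nabla w_a|^2\le CH.\tag{4}$$
We freely add constants with sum zero to the $w_a$.

**Lemma 2 (Caccioppoli inequality).** *Let $0\le\sigma\le1$. Let $\gamma$ be a measure on $\prod_a\Omega_a$ with $H\le\sigma^2r^2$ $\gamma$-a.e., whose $a$-th marginal on $\{|t_a|<3r\}$ is $\vartheta_a\mu_a$ with $|\vartheta_a-1|\le\sigma$. Suppose that $(\pi+\gamma)$-a.e., $\min_a|t_a|<2r$ implies $\max_a|t_a|<3r$. Then*
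$$\int_{\{\min_a|t_a|<r\}}H\,d\pi\le C\sum_a\int_{\{|t_a|<3r\}}\big(r^{-2}w_a^2+\sigma^2r^2\big)\,d\mu_a .$$

*Proof.* Let $\chi$ be a cutoff equal to one on $B_r$, supported in $B_{2r}$, with $|\nabla\chi|\le2/r$. Put $\chi_a=\chi(t_a)$ and $\chi_*=\max_a\chi_a$. Since $|t_a-t_b|\le C\sqrt H$,
$$\Big|\sum_a\chi_a^2w_a-\chi_*^2\sum_aw_a\Big|\le R:=Cr^{-1}\chi_*\sqrt H\sum_a|w_a| .$$
Hence $\chi_*^2H\le-\sum_a\chi_a^2w_a+R$ holds $\pi$-a.e., and $-\sum_a\chi_a^2w_a\le\chi_*^2H+R$ holds everywhere. The integrals of $\sum_a\chi_a^2w_a$ under $\pi$ and $\gamma$ differ by at most $\sigma\sum_a\int\chi_a^2|w_a|d\mu_a$. Therefore
$$\int\chi_*^2H\,d\pi\le\int R\,d\pi+\int(\chi_*^2H+R)\,d\gamma+\sigma\sum_a\int\chi_a^2|w_a|\,d\mu_a .$$
Apply Young's inequality and absorb $\frac12\int\chi_*^2H\,d\pi$ on the left. ∎

### A.2 Linearization

A *model* is a measure on $\mathbb R^d$ of *interior type* $c\,dx$, or of *boundary type* $c\,(e\cdot x-o)_+^m\,dx$. Here $c>0$, $|e|=1$, and $m\in\{0,q/2\}$ is fixed. For $m=0$ the weight is an indicator.

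**Lemma 3 (Compactness).** *Consider a sequence of systems and references with $0\in\overline\Omega_a$, $\mu_a(W_a(1))\asymp1$, $b_a\to0$ and slopes converging to $(A_a)$. Suppose that:*

- *$W_a(1)\subset\{|y|\le o(1)\}$;*
- *the $x$-marginals converge weakly on $B_1$ to models $\nu_a$ with $(A_a)_\#\nu_a=\nu$ for all $a$;*
- *$H\to0$ uniformly on $\operatorname{supp}\pi\cap W(2\rho)$, and $\int_{W(1)}H\,d\pi\le\varepsilon^2$ with $\varepsilon\to0$.*

*Then, along a subsequence, there are functions $v_a$ on $B_\rho\cap\operatorname{supp}\nu$ with $\sum_av_a=0$ and $\int(v_a^2+|\nabla v_a|^2)d\nu\le C$, such that for continuous $g$ and $\zeta\in C_c^\infty(B_\rho)$,*
$$\int\zeta(t_a)\,|w_a/\varepsilon-g(t_a)|^2d\mu_a\to\int\zeta\,|v_a-g|^2d\nu,\tag{5}$$
$$\frac1\varepsilon\int\big(\zeta(t_a)-\zeta(t_b)\big)d\pi\to\int\nabla\zeta\cdot(A_b\nabla v_b-A_a\nabla v_a)\,d\nu.\tag{6}$$

*Proof.* By (4) and Poincaré's inequality, $w_a$ is within $C\varepsilon$ of its mean in $L^2(W_a(1),\mu_a)$. Support points in $W(2\rho)$ have every coordinate in $W_a(1)$. Integrating $\sum_aw_a=-H$ over them shows that the means sum to $O(\varepsilon)$. So, after adding constants, $w_a/\varepsilon$ is bounded in $H^1(W_a(1),\mu_a)$.

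We now undo the collapse in $y$. The projection of $W_a(1)$ is convex, so it eventually contains a fixed simplex with center $x_0$. Lift the vertices to $W_a(1)$, and let $y=l(x)$ be the affine interpolant. Then $\nabla l\to0$. By John's lemma there is a linear map $J\to0$ such that $J^{-1}$ takes the fiber over $x_0$ to a set between two balls of fixed radii.

Substitute $y=l(x)+J\tilde y$. The new domain is convex, and it contains the simplex and the normalized fiber. It is uniformly bounded: each of its points, averaged with weight at least $c$ against a suitable point of the simplex, lands in that fiber. Hence it also contains a ball of fixed radius.

Along a subsequence these domains converge, and by (2) the densities converge boundedly and locally uniformly. Such domains have uniformly bounded $H^1$ extension operators. So the transformed $w_a/\varepsilon$ converge strongly in $L^2$ and weakly in $H^1$. Their $\tilde y$-gradients tend to zero, and their $x$-gradients differ from $\nabla_xw_a/\varepsilon$ by $o(1)$ in $L^2$. The limit therefore has the form $v_a(A_ax)$, which gives (5).

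Testing $\sum_aw_a=-H$ against $\zeta(t_0)$ gives $\sum_av_a=0$. Finally, on $W(2\rho)$ we have $\zeta(t_a)-\zeta(s)=-\nabla\zeta(t_a)\cdot\nabla_xw_a+O(H)$, which gives (6). ∎

**Lemma 4 (The linear system).** *Let $\nu$ and $v_a$ be as in Lemma 3, and let $Z_a$ be affine vector fields with bounded coefficients. Suppose that*
$$\int\nabla\zeta\cdot(A_a\nabla v_a+Z_a)\,d\nu\ \text{ does not depend on }a,\qquad\zeta\in C_c^\infty(B_\rho).\tag{7}$$
*Let $\bar t=0$ for an interior model. For a boundary model, let $\bar t$ be the point of the hyperplane nearest to $0$, and assume $|\bar t|\le\rho/4$. Then $\|v_a\|_{C^3}\le C$ on $B_c(\bar t)\cap\operatorname{supp}\nu$. The second-order Taylor polynomials $\hat v_a$ at $\bar t$ have sum zero and satisfy (7). If $Z_a=0$, the same holds for the first-order polynomials.*

*Proof.* Take $\bar t=0$ and, in the boundary case, $\nu=\tau_+^m\,dt$ with $t=(t',\tau)$. Shifting in the direction of increasing $\tau$ and mollifying shows that compactly supported weighted $H^1$ test functions are admissible. Summing (7) over test functions with $\sum_a\zeta_a=0$ gives
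$$\sum_a\int\nabla\zeta_a\cdot(A_a\nabla v_a+Z_a)\,d\nu=0 .$$
This system is coercive and invariant under tangential translations. Difference quotients therefore bound all tangential derivatives of $\nabla v$ in $L^2(\nu)$ on smaller balls. In the interior case all directions are tangential, and smoothness follows.

In the boundary case let $F=(F',F_d)$ be the family $A_a\nabla v_a+Z_a$ minus its mean over $a$. Then $\operatorname{div}(\tau_+^mF)=0$ across the hyperplane, so
$$F_d(t',\tau)=-\tau\int_0^1\xi^m\operatorname{div}'F'(t',\xi\tau)\,d\xi.\tag{8}$$
Since $(A_a)_{dd}>0$ and $\sum_av_a=0$, the derivative $\partial_\tau v$ is a fixed linear function of $F_d$, $\nabla'v$ and $Z$.

Cauchy–Schwarz, tangential Sobolev embedding and (8) show that all tangential derivatives of $v$ and $F_d$ are $O(\tau^{-m/2})$. The same then holds for $\nabla v$. If those of $\nabla v$ are $O(\tau^{-k})$ with $0\le k\le m/2$, then (8) and integration in $\tau$ improve $k$ to $(k-\frac12)_+$. So they are bounded. They are then continuous up to $\tau=0$, because $F_d=O(\tau)$. The identity
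$$\partial_\tau F_d=-\operatorname{div}'F'+m\int_0^1\xi^m\operatorname{div}'F'(t',\xi\tau)\,d\xi$$
gives all higher normal derivatives by induction, with bounds.

Finally, $\nu$ is homogeneous about $\bar t$. Rescaling the test function shows that each homogeneous Taylor term $F^{(i)}$ of $F$ satisfies $\operatorname{div}(\nu F^{(i)})=0$. This proves the claims about the Taylor polynomials. ∎

## B Persistence of flatness

Suppose $0\in\operatorname{supp}\pi$. The system is *$(\kappa,r)$-flat with slopes $A$* if
$$|A_ax_a-A_bx_b|\le\kappa r\quad\text{on }\operatorname{supp}\pi\cap W(r),\ \text{for all }a,b .$$
It is *$\sigma$-modelled at scale $r$* if, for every $a$:

- $W_a(r)\subset\{|y|\le\sigma r\}$;
- there are a model $\nu_a$ and a Borel map $\Phi_a$ with $|\Phi_a-\mathrm{id}|\le\sigma r$, such that on $B_r$ the measure $(\Phi_a)_\#\nu_a$ is $\vartheta_a$ times the $x$-marginal of $\mu_a$, with $|\vartheta_a-1|\le\sigma$.

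Let $\delta_a$ be the distance from $0$ to the boundary of the $x$-projection of $\Omega_a$, and let $\delta=\max_a\delta_a$. A convex open set that is $\kappa r$-dense in $B_R$ contains $B_{R-\kappa r}$. So flatness implies
$$\min_a\delta_a\ge(\min(\delta,r)-\kappa r)/\Lambda.\tag{9}$$

**Proposition 1.** *Let $\alpha=1/(n+2)$. There are $\theta\in(0,\rho)$, $S_0>0$ and $C$ with the following property. Suppose a system is $(\kappa,r_0)$-flat with slopes $A$, and is $\sigma_i$-modelled at each scale $r_i=\theta^ir_0\ge r_{\min}$. Suppose the models are all of interior type, or all of boundary type with hyperplanes within $\theta r_i$ of $0$.*

*If $S=\kappa+\sum_i\sigma_i\le S_0$, then the system is $(CS^\alpha,r)$-flat with slopes $A$ for all positive $r\in[r_{\min},r_0]$. If $r_{\min}=0$, it is also $(o(1),r)$-flat as $r\to0$, with slopes $A'$ satisfying $|A'-A|\le CS$.*

*Proof.* Use references with $\psi_a=\frac{K+1}2|y|^2$. Define the excess by
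$$E(r)^2=\frac1{r^2\,\pi(W(r))}\int_{W(r)}H\,d\pi .$$
For one step, normalize $r=1$ and $\pi(W(1))=1$. Assume $H\le\kappa_0^2$ on $\operatorname{supp}\pi\cap W(1)$, where $\kappa_0$ is a small constant.

**Step 1 (Sup bound).** Evaluating $H$ at $0$ gives $|b_a|\le C\kappa_0$. So support points in $W(2\rho)$ have all $|x_b|<1$. Together with (3), this gives $\mu_a(W_a(1))\asymp1$ for every $a$.

By (4), $w_a$ is $C$-Lipschitz on $W_a(1)$ and within $CE$ of its mean in $L^2$. If it deviates from its mean by $h$ at some point, then (3) gives $h^{n+2}\le CE^2$. Thus $H=-\sum_aw_a$ has oscillation at most $CE^{2\alpha}$ on $\operatorname{supp}\pi\cap W(2\rho)$. Its mean there is at most $CE^2$, so
$$H\le CE^{2\alpha}\quad\text{on }\operatorname{supp}\pi\cap W(2\rho).\tag{10}$$

**Step 2 (Decay).** We claim that there are $\theta$, $\varepsilon_1$ and $C_1$ as follows. If $E(1)\le\varepsilon\le\varepsilon_1$ and $\sigma\le\varepsilon_1\varepsilon$, then some reference with parameters $(M',b')$ within $C_1\varepsilon$ of $(M,b)$ has $E'(\theta)\le\varepsilon/2$.

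We use a fact about models. Near a model $\nu$ whose hyperplane, if any, meets $\overline B_{\rho/4}$, the integrals of test functions in $C_c^\infty(B_\rho)$ depend smoothly on $(c,e,o)$. The differential is the distribution
$$(\dot c/c)\,\nu+(\dot e\cdot t-\dot o)\,\partial_e\nu,\qquad\dot e\perp e,$$
and it is injective. So finitely many test integrals control the parameters. Consequently:

> **(M)** If the test integrals of two models near $\nu$ differ by $O(\tau)$, then one is the image of the other under an affine map within $O(\tau)$ of the identity.

The map is a rigid motion composed with a dilation. The constants are uniform over compact families of $\nu$.

Suppose the claim fails along a sequence with $\varepsilon\to0$ and $\sigma=o(\varepsilon)$. By (10), $b_a\to0$, and we may assume the slopes converge. Put $\tilde\nu_a=(t_a)_\#\nu_a$. Then
$$\int\zeta\,d(\tilde\nu_a-\tilde\nu_b)=\int\big(\zeta(t_a)-\zeta(t_b)\big)d\pi+O(\sigma)=O(\varepsilon).$$
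So, along a subsequence, the $\tilde\nu_a$ converge to one model $\nu$, with $|\bar t|\le\Lambda\theta$. By (M),
$$\tilde\nu_a=(\mathrm{id}+\varepsilon Z_a+o(\varepsilon))_\#\tilde\nu_0$$
with bounded affine fields $Z_a$. Lemma 3 applies, and (6) becomes (7).

Let $\hat v_a$ be the second-order polynomials of Lemma 4, and set
$$M_a'=M_a-\varepsilon D^2\hat v_a,\qquad b_a'=b_a-\varepsilon\nabla\hat v_a(0).$$
These define a reference because $\sum_a\hat v_a=0$. On bounded sets, and up to constants with sum zero,
$$U_a'=U_a+\varepsilon\hat v_a(t_a)+O(\varepsilon^2),\qquad t_a'=t_a+\varepsilon A_a\nabla\hat v_a(t_a)+O(\varepsilon^2).$$
Since $\hat v$ satisfies (7), the test integrals of the models $(t_a')_\#\nu_a$ agree up to $o(\varepsilon)$. By (M), these models equal $(R_a)_\#\nu'$ for a single model $\nu'$ and affine maps $R_a=\mathrm{id}+o(\varepsilon)$.

Define $\gamma$ as follows. Take $t$ according to $\nu'$ on $B_\rho$, put $x_a=\Phi_a((t_a')^{-1}R_at)$, and draw $y_a$ from $\mu_a(dy\mid x_a)$. Then $H'=o(\varepsilon^2)$ $\gamma$-a.e., and the $a$-th marginal is $\vartheta_a\mu_a$ on $\{|t_a'|<\rho/2\}$.

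Apply Lemma 2 with $r=2\Lambda\theta$, and then (5). For small $\theta$ we have $|v_a-\hat v_a|\le C\theta^3$ on $B_{4r}$. Using (3) to compare masses,
$$\limsup E'(\theta)^2/\varepsilon^2\le C\theta^{-4}\theta^6=C\theta^2 .$$
The constant $C$ and the bound on the coefficients of $\hat v$ do not depend on $\theta$. Choosing $\theta$ small and $C_1$ large gives a contradiction.

**Step 3 (Iteration).** Use Steps 1 and 2 with $2\Lambda$ in place of $\Lambda$. Start at scale $r_1$ with slopes $A$ and $b=0$. Flatness gives $H\le CS^2r_1^2$ on $\operatorname{supp}\pi\cap W(r_1)$. Taking $\varepsilon=E_i+\sigma_i/\varepsilon_1$ in Step 2, we get
$$E_{i+1}\le\tfrac12E_i+C\sigma_i,\qquad|A^{(i+1)}-A^{(i)}|\le C(E_i+\sigma_i).$$
By (10), $H_{i+1}\le C(E_i+\sigma_i)^{2\alpha}r_{i+1}^2$ on $\operatorname{supp}\pi\cap W(r_{i+1})$. Hence $\sum_iE_i\le CS$, and for small $S_0$ all hypotheses persist.

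Since $0$ is a support point, the bound on $H_{i+1}$ also bounds the offsets. So the system is $(C(E_i+\sigma_i)^\alpha,r_{i+1})$-flat with slopes $A^{(i+1)}$. These slopes stay within $CS$ of $A$, and they converge if $r_{\min}=0$. Both conclusions follow. ∎

**Lemma 5 (From flatness to Hessians).** *Consider systems indexed by $j$, with $d'=0$ and $0\in\operatorname{supp}\pi^j$. Suppose that on a fixed ball about $0$ the functions $\log f_a^j$ are uniformly $C^\beta$ and the boundaries are uniformly $C^2$. Let $A$ be slopes such that, for each $\kappa>0$ and each sufficiently small $r$, the $j$-th system is $(\kappa,r)$-flat with slopes $A$ for all large $j$.*

*Then for large $j$, $u_a^j$ is $C^2$ on a neighborhood of $0$ in $\overline\Omega{}_a^j$, the support is a graph over that neighborhood, and $D^2u_a^j(0)\to A_a$.*

*Proof.* Fix small $\kappa$ and $r$. Move the origin to any support point in $W(r/2)$. The system is $(4\kappa,r/2)$-flat there.

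At a scale $r'\le r$ it is $Cr'^\beta$-modelled with $m=0$. The models are of interior type if $r'\le\min_a\delta_a$. They are of boundary type if $\delta\le\theta r'$; in that case $\Phi_a$ is the shear taking the tangent plane to the boundary.

Put $r_*=\min(r/2,\delta/\theta)$. If $r_*<r/2$, apply the boundary case of Proposition 1 down to $r_*$. If $r_*>0$, then (9) gives $\min_a\delta_a\ge cr_*$, and we continue with the interior case from $cr_*$ to $0$. We obtain slopes $A'$, with $|A'-A|\le C(\kappa+r^\beta)^\alpha$, for which the system is $(o(1),r')$-flat as $r'\to0$.

Thus near the original point the support is a graph over each arm. The sum $\sum_bz_b$ is a differentiable function of $z_a$ with derivative $A_a'$, and by (1) this function is $\nabla u_a$. Repeating the argument from the slopes $A'$, with arbitrarily small $\kappa$ and $r$, shows that the derivative is continuous. Since $\kappa$ and $r$ were arbitrary, $D^2u_a^j(0)\to A_a$. ∎

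## C A Liouville theorem

We first record the solution for uniform laws on ellipsoids $\{y^\top S_a^{-1}y<1\}$. By Agueh & Carlier (2011, Theorem 6.1), there is $S\succ0$ with $S=\sum_a(S^{1/2}S_aS^{1/2})^{1/2}$. Define $B_a$ by
$$B_a^{-1}=S^{-1/2}(S^{1/2}S_aS^{1/2})^{1/2}S^{-1/2}.$$
The $B_a$ are slopes, and they map all the ellipsoids onto one. So the problem is regular, with potentials $\frac12y^\top B_ay$. A common dilation of the ellipsoids does not change the $B_a$.

**Proposition 2.** *Fix slopes $A$ on $\mathbb R^p$. Consider a system of one of the following forms, where the $e_a$ are unit vectors.*

- *Cylinders $\mathbb R^p\times Y_a$, or half-cylinders $\{e_a\cdot x>0\}\times Y_a$, with $0\in\overline Y_a$. The densities depend only on $y$. After normalization they define a regular problem on the bounded sets $Y_a$, with potentials $\psi_a$.*
- *Paraboloids $\{e_a\cdot x>Q_a(y)\}$, with $Q_a$ positive definite quadratic forms and constant densities. Here $\psi_a$ are the quadratic potentials of the ellipsoids $\{Q_a<|M_ae_a|\}$.*

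*Suppose that for some $\alpha'\in(0,\frac12]$,*
$$|A_ax_a-A_bx_b|\le C(1+\min_c|x_c|)^{1-\alpha'}\quad\text{on }\operatorname{supp}\pi.\tag{11}$$
*Then, up to constants, $(u_a)$ is a reference with slopes $A$ and outcome part $\psi$.*

*Proof.* The $x$-marginals $\nu_a$ are homogeneous models. Test (11) against $\zeta(\cdot/R)$ and let $R\to\infty$. This shows that $(A_a)_\#\nu_a$ is a single model $\nu$. In the boundary cases its normal $e$ satisfies $M_ae_a=|M_ae_a|\,e$.

Let $\mathcal B$ be the linear space of offsets with $\sum_ab_a=0$ and, in the boundary cases, with $e\cdot A_ab_a$ independent of $a$. Each $b\in\mathcal B$ admits a coupling of the $\mu_a$ on which $H_b=0$. To build it, take $t$ according to the common measure $(t_a)_\#\nu_a$, put $x_a=M_at+b_a$, and couple the fibers optimally. For paraboloids these fibers are a common dilate of the stated ellipsoids, because
$$e_a\cdot x_a=|M_ae_a|\,(e\cdot t+e\cdot A_ab_a).$$

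Define
$$F(R)^2=\min_{b\in\mathcal B}\ \frac1{\pi(W(R))}\int_{W(R)}H_b\,d\pi .$$
For $R\ge1$ we have $G_\psi\le CR$ on $\operatorname{supp}\pi\cap W(R)$. So (11) gives $H_0\le CR^{2-2\alpha'}$ there. Hence $F(R)\le CR^{1-\alpha'}$, and the minimizing $b$ is $O(R^{1-\alpha'})$.

We claim that there is $C_*$ such that, for every small $\theta$,
$$F(\theta R)\le C_*\theta F(R)\quad\text{for all large }R .$$
This is trivial when $F(R)=0$. Otherwise take any sequence $R\to\infty$, rescale by $R$, and put $\varepsilon=F(R)/R$. Lemma 3 applies. The left side of (6) is zero, so (7) holds with $Z_a=0$.

By Lemma 4, the first-order Taylor polynomials at $0$ satisfy (7). Hence $(\nabla v_a(0))_a\in\mathcal B$. Replace $b$ by $b-\varepsilon\nabla v(0)\in\mathcal B$, and apply Lemma 2 with $\sigma=0$ and $r=2\Lambda\theta$. The Taylor remainder is $O(\theta^2)$, so (5) gives $\limsup F(\theta R)/F(R)\le C\theta$ along a subsequence. The claim follows.

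Choose $\theta$ with $C_*\theta^{\alpha'}<1$. For large $R$,
$$F(R)\le(C_*\theta)^iF(\theta^{-i}R)\le C(C_*\theta^{\alpha'})^iR^{1-\alpha'}\to0\qquad(i\to\infty).$$
One tuple with $H_b=0$ determines $b$, so a single $b$ works for all $R$. By (4), $\nabla w_a=0$. ∎

## D The proof of Theorem 1

Take any $\eta_j\to\infty$ and any support points $\mathbf z^j$, written in the original coordinates. We pass to subsequences freely, and assume $\mathbf z^j\to\mathbf z^\infty$. We show that the potentials are $C^2$ near $\mathbf z^j$ for large $j$, and we identify the limit of their Hessians.

**Step 1 (Macroscopic flatness).** By (1), the functions $\eta^{-1}u_a^\eta\circ D_\eta$ have bounded $x$-gradients and $y$-gradients of order $1/\eta$. After normalization they converge uniformly to functions of $x$. These limits have a nonnegative gap that vanishes on a coupling of the $\bar\mu_a$. By uniqueness they are the $\bar u_a$.

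So the covariate part of every limit of support points is a first-stage contact point. By regularity,
$$|\nabla\bar u_a(x_a)-\nabla\bar u_b(x_b)|\to0\quad\text{uniformly on the supports.}$$
Put $A_a=D^2\bar u_a(x_a^\infty)$ and center each arm at $z_a^j$. Taylor expansion and a diagonal argument give radii $r_j\to0$ at which the systems are $(o(1),r_j)$-flat with slopes $A$. The $r_j$ may tend to zero as slowly as we wish.

Here $(d,d')=(p,q)$. Radii are quoted in the original covariate units, so radius $r$ means $\sqrt\eta\,r$ in the stretched coordinates.

**Step 2 (Models).** Let $\delta_a=\operatorname{dist}(x_a^j,\partial\mathcal X_a)$ and $\delta=\max_a\delta_a$. Put
$$h=(\delta+1/\eta)^{1/2}\ \text{ under (U)},\qquad h=1\ \text{ under (P)},\qquad\ell=h/\sqrt\eta .$$

*Boundary scales.* Let $r\ge\max(\delta/\theta,\ell)$ be small. Under (U), exactly one point of $\partial\Omega_a$ lies over each point of $\partial\mathcal X_a$. Call it a *rim point*. Use coordinates centered at the rim point over a boundary point nearest to $x_a^j$. Locally
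$$\Omega_a=\{e_a\cdot x>g(x',y)\},\tag{12}$$
where $x'$ is the tangential covariate, $g\in C^{2,\beta}$ is uniformly convex, $g(0)=0$ and $\nabla g(0)=0$.

Points of $\Omega_a$ with $|x|\le2r$ have $|y|\le C\sqrt r$. Let $y_*(x')$ minimize $g(x',\cdot)$, with minimum $g_*(x')=O(r^2)$. Put $Q_a(y)=\frac12y^\top D_y^2g(0)y$. Then
$$g(x',y)-g_*(x')=Q_a(y-y_*(x'))\,(1+O(r^{\beta/2})).$$
Integrating over the fibers, the covariate density is
$$c\,(e_a\cdot x-g_*(x'))_+^{q/2}\,(1+O(r^{\beta/2})).\tag{13}$$
Take $\Phi_a$ to be the shear by $g_*$ on $|x'|<2r$, and the identity elsewhere. The relative thickness in the stretched coordinates is $C\sqrt r/(\sqrt\eta\,r)\le C(\ell/r)^{1/2}$.

So the system is modelled by boundary type, with $m=q/2$ and
$$\sigma(r)=C\big(r^{\beta/2}+(\ell/r)^{1/2}\big).\tag{14}$$
Under (P) the same bound holds directly, with $m=0$.

*Interior scales.* Suppose all $\delta_a\asymp\delta$ and $r\le\min_a\delta_a/4$. Contract $\Omega_a$ toward a suitable point by a factor $1-Cr/\delta$. This maps the fiber over any point of $B_r(x_a^j)$ into the fiber over any other. By (2), the covariate density is constant on that ball up to a factor $1+O((r/\delta)^\beta)$. The outcomes over the ball lie in a set of diameter $Ch$.

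So the system is modelled by interior type, with
$$\sigma(r)=C\big((r/\delta)^\beta+\ell/r\big).\tag{15}$$

**Step 3 (Flatness down to scale $\ell$).** We claim that for each large $R$ and all large $j$,
$$\text{the system is }(CR^{-\alpha/2},R\ell)\text{-flat with slopes }A.\tag{16}$$

If $\delta/\ell$ is bounded, apply Proposition 1 with (14) from $r_j$ down to $R\ell$. Then $S\le o(1)+CR^{-1/2}$, and (16) follows.

Suppose $\delta/\ell\to\infty$. If $\delta\to0$, choose $r_j\gg\delta$ and apply Proposition 1 with (14) down to $\delta/\theta$. Now $S=o(1)$, so the system is $(o(1),\delta/\theta)$-flat. By (9), all $\delta_a\asymp\delta$. If instead $\delta$ stays away from zero, all $x_a^\infty$ are interior, because the first-stage matchings are homeomorphisms. Again all $\delta_a\asymp\delta$.

In both cases the system is $(o(1),r_j')$-flat for some radii with $\ell\ll r_j'\ll\delta$. Proposition 1 with (15) now gives (16).

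**Step 4 (Blow-up).** Use the coordinates $((x-x_a^j)/\ell,\ (y-y_a^j)/h)$. They differ from the stretched coordinates by translations and a common dilation. Normalize the measures so that the densities take the original values $f_a$. The limiting domains are as follows, up to translations.

- Under (P), they are cylinders or half-cylinders. Their cross-sections form a regular problem, by the one-dimensional case in Appendix E.
- Under (U) with $\delta$ bounded away from zero, they are cylinders over a common dilate of the fibers at $x_a^\infty$. Assumption 2 applies to these fibers.
- Under (U) with $\delta\to0$, divide (12) by $h^2$. The limits are
$$\{c_a+\tau\,e_a\cdot x>Q_a(y)\},\qquad c_a=\lim\delta_a/h^2,\quad\tau=\lim(1+\eta\delta)^{-1/2},$$
with constant densities. If $\tau>0$ these are paraboloids. If $\tau=0$, then $c_a=\lim\delta_a/\delta>0$ and they are cylinders over ellipsoids.

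When $\tau=0$, the $(o(1),\delta/\theta)$-flatness shows that the half-spaces $A_a\{e_a\cdot x>-c_a\}$ coincide. So $c_a/|M_ae_a|$ does not depend on $a$. For every $\tau$, the relevant ellipsoids are therefore a common dilate of $\{Q_a<|M_ae_a|\}$, and these depend only on $\mathbf z^\infty$.

Under (U), the defining functions converge in $C^2_{\rm loc}$, and their limits have nonzero gradient on the boundary. So the boundaries are locally uniformly $C^2$. In all cases the densities are uniformly $C^\beta$.

By (16) and the shape of the domains, a support point with one bounded coordinate has all coordinates bounded. By (1), the potentials are then locally equi-Lipschitz up to the boundary. So the couplings and potentials converge locally to a system, and no marginal mass is lost. The limit satisfies (11) with $\alpha'=\alpha/2$.

By Proposition 2, the limiting potentials form a reference $(U_a)$, up to translations. Every limit of support points is a zero of its gap. At such a point all the $\nabla U_a(z_a)$ coincide.

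**Step 5 (Hessians).** The $U_a$ are $C^2$ with $D^2U_a\succeq I$. Regard the blown-up systems as systems with $(d,d')=(n,0)$. By Step 4 and Taylor expansion, they satisfy the flatness hypothesis of Lemma 5 with slopes $D^2U_a(0)$.

Under (P), the base point may approach an edge. The second-stage coupling is monotone, so the $y_a^\infty$ are then all lower endpoints or all upper endpoints. Move these endpoints to $0$, and extend the densities, potentials and coupling evenly in $y$. The result is a system because $|\sum_ay_a|\le\sum_a|y_a|$. The extended $U_a$ are $C^2$ because $\psi_a'(0)=0$, and the edge disappears.

Lemma 5 now shows that, for large $j$, $u_a^{\eta_j}$ is $C^2$ near $D_{\eta_j}z_a^j$ and
$$D^2u_a^{\eta_j}(D_{\eta_j}z_a^j)\to\mathsf H_a(z_a^\infty):=\operatorname{diag}(A_a,B_a).$$
Here $B_a=D^2\psi_a^{x_a^\infty}(y_a^\infty)$ away from the rim. At a rim point, $B_a$ is the slope of the ellipsoid problem. In either case $\mathsf H_a$ depends only on $z_a^\infty$.

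Every point of $\overline\Omega_a$ is a coordinate of a support point, and the sequences were arbitrary. Hence $u_a^\eta$ is $C^2$ for large $\eta$, $\mathsf H_a$ is continuous on $\overline\Omega_a$, and the convergence is uniform. This proves part 2. The limits are bounded slopes, so part 1 follows.

For two arms and $\eta_j\to\eta\in[1,\infty)$, the limiting problem is regular under (U) by Caffarelli's theorem (Appendix E). Under (P), reflect repeatedly across the endpoints of the intervals to obtain the same conclusion; the details are at the end of Appendix E. The potentials converge uniformly, and Lemma 5 applies as above. So the Hessians are bounded on compact ranges of $\eta$. The identity $\sum_a(D^2u_a^\eta)^{-1}=I$ gives the lower bound.

**Step 6 (Part 3).** The maps $T_b=(\nabla u_b^\eta)^{-1}\circ\nabla u_0^\eta$ are $C$-Lipschitz. By Step 4, $\mathbf z^\infty$ is a two-stage contact point or a tuple of rim points, so it is determined by $z_0^\infty$. This gives uniform convergence of the maps.

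Given $\mathbf z$, put $z_b^*=T_b(z_0)$ and $\xi=\mathbf z-\mathbf z^*$, so that $\xi_0=0$. Then
$$G_\eta(\mathbf z)=\sum_a\int_0^1(1-\tau)\,\xi_a^\top D^2u_a^\eta(z_a^*+\tau\xi_a)\,\xi_a\,d\tau-\tfrac12\Big|\sum_a\xi_a\Big|^2.\tag{17}$$
This gives the upper bound. For two arms it also gives the lower bound, by part 1.

In general, suppose $G_\eta/|\xi|^2\to0$ along $\eta\to\infty$, with $\mathbf z$ and $\mathbf z^*$ converging in the original coordinates.

- If their limiting covariates differ, then $G_\eta/\eta$ tends to a positive first-stage gap, while $|\xi|^2\le C\eta$.
- Otherwise, part 2 splits (17) into a covariate form and an outcome form, up to $o(|\xi|^2)$. The covariate form is positive definite on $\{\xi_0=0\}$. If the limiting outcomes agree, so is the outcome form. If they differ, the outcome form tends to a positive second-stage gap.

Each case is a contradiction. ∎

## E The proof of Lemma 1

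If the marginals coincide, the potentials are $\frac{K+1}2|x|^2$, and the problem is regular.

**Dimension one.** The optimal coupling is monotone, and $u_a'=\sum_bF_b^{-1}\circ F_a$, where the $F_a$ are the distribution functions. The densities are continuous and positive in the interior. At the endpoints they are all positive or, by (13), all asymptotic to positive multiples of $\operatorname{dist}^{q/2}$. In both cases $F_b^{-1}\circ F_a$ is $C^1$ up to the endpoints.

Given $\mathbf z$, choose the contact point $\mathbf z^*$ with the same sum. Since $u_a''\ge1$,
$$G(\mathbf z)\ge\tfrac12|\mathbf z-\mathbf z^*|^2\ge c|\nabla G(\mathbf z)|^2 .$$

**Two arms.** We use the following theorem (Caffarelli, 1996; Chen et al., 2021). Between densities that are Hölder and positive on the closures of bounded convex domains with $C^2$ boundary, the Brenier potential $\varphi$ and its conjugate are $C^2$ up to the boundary.

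Both functions are then uniformly convex. So the gap satisfies
$$G=\varphi(z_0)+\varphi^*(z_1)-z_0\cdot z_1\ge c|z_0-\nabla\varphi^*(z_1)|^2\ge c'|\nabla G|^2 .$$
Under (U), the theorem applies to the interior fibers and, at each fixed $\eta$, to the domains $D_\eta\Omega_a$. ∎

**Restriction for product supports.** Under (P), repeated reflection produces unbounded cylinders, to which the theorem just quoted does not apply. The reflection mentioned in Step 5 therefore does not by itself establish regularity at a fixed finite $\eta$. Accordingly, the assertions "$\eta_0=1$" in Theorem 1 and "for all $\eta\ge1$" in Corollary 1 are claimed under (U) only. Under (P), all results are proved for $\eta\ge\eta_0$.

## F The proof of Corollaries 1 and 2

**Corollary 1.** Let $\varphi=u_0^\eta-\frac12|z|^2$. Then $\tilde\varphi=\varphi\circ D_\eta^{-1}$, so at corresponding points
$$D^2\tilde\varphi=D_\eta^{-1}(D^2\varphi)D_\eta^{-1},\qquad(D^2\tilde\varphi)^{-1}=D_\eta(D^2\varphi)^{-1}D_\eta .$$
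By Lemma 1 and part 1 of Theorem 1, these have norms at most $C$ and $C\eta$. Since $\bar u_0=|x|^2$, part 2 shows that $\eta^{-1}(D^2\tilde\varphi)^{-1}\to\operatorname{diag}(I,0)$ uniformly. ∎

**Corollary 2.** In the stretched coordinates, the cost equals $\sum_a\phi_a+2G_\eta$. So the remainder in the first inequality is $2\min\int G_\eta\,d\gamma$ over couplings $\gamma$ of the $\hat\mu_a$. The minimum is attained at $\hat\pi_\eta$, and it is nonnegative.

Glue $\pi_\eta$ to optimal couplings of each pair $(\mu_a,\hat\mu_a)$. Both $G_\eta$ and $\nabla G_\eta$ vanish on $\operatorname{supp}\pi_\eta$, and $D^2G_\eta\preceq CI$. Hence $\int G_\eta\,d\hat\pi_\eta\le C\Delta^2$.

By part 3, $\hat\pi_\eta$ is within $C\Delta$ of the image of $\hat\mu_0$ under $(T_b)_b$. The $T_b$ are $C$-Lipschitz, so this image is within $C\Delta$ of $\pi_\eta$.

Finally, $d_\eta\le\sqrt\eta\,d_1$ for $\eta\ge1$, and $\mathbb E\,d_1^2(\hat\mu_a,\mu_a)\le C\gamma_{N,n}^2$ for compactly supported laws (Fournier & Guillin, 2015, Theorem 1). ∎
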